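# An Exchange Proof of the 2/α Guarantee for Max Sum Facility Dispersion with Parameterised Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Facility Dispersion Problem asks for $p$ items that lie as far from one another as possible. Sydow proved that, under the triangle inequality with parameter $\alpha$, the maximum-weight matching algorithm for the Max Sum variant has approximation ratio below $2/\alpha$ for $0<\alpha<2$. He also proved that the farthest-point algorithm for the Max Min variant has ratio at most $2/\alpha$ for $0<\alpha\le 2$.

We give a simpler proof of the Max Sum theorem, with the same range of $\alpha$ and the same strict inequality. It compares the output with an optimal solution directly, triangle by triangle, by exchanging one edge of the matching. It needs no averaging lemma, no edge counts and no separate calculations for even and odd $p$. It applies to every matching of $\lfloor p/2\rfloor$ edges that a single exchange cannot improve, including the greedy matching. For the Max Min theorem we include a short form of the known argument.

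**Keywords:** facility dispersion, approximation algorithms, parameterised triangle inequality, matchings, exchange argument

## 1 Introduction

A list of search results is of little use if its entries repeat one another, and hazardous facilities should not be built side by side. Both requirements are modelled by the *Facility Dispersion Problem*: choose $p$ items so as to maximise the sum (*Max Sum*) or the minimum (*Max Min*) of their pairwise distances.

For metric distances, both variants have polynomial-time 2-approximation algorithms [6, 7]. Sydow [8] showed that the factor becomes $2/\alpha$ when the triangle inequality is replaced by $d(u,v)+d(v,z)\ge\alpha\, d(u,z)$ for distinct $u,v,z$, where $0<\alpha\le2$.

Most of the work in [8] concerns Max Sum, where the algorithm returns the ends of a maximum-weight matching. The analysis compares both the optimum and the output with the weight of that matching. We show that this intermediate quantity is unnecessary. A pair of optimal points that both belong to the output contributes equally to the two solutions. Any other pair of optimal points touches at most one edge of the matching, so it can be exchanged into the matching, and this bounds its distance.

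### 1.1 Contributions

This article contains:

- a direct proof of Sydow's strict $2/\alpha$ guarantee for Max Sum, for all $0<\alpha<2$ and all $p\ge2$ (Section 5.1, proof in Section 8.1);
- the same guarantee for the greedy matching algorithm, from the same proof (Section 5.2).

To cover both guarantees of [8], we also prove the Max Min theorem (Section 5.3, proof in Section 8.2). We claim no new idea for that part.

## 2 Related Work

### 2.1 Previous Proofs for the Matching Algorithm

The algorithm is due to Hassin, Rubinstein and Tamir [6], who obtained the ratio $2-1/\lceil p/2\rceil$ for metrics. Sydow [8] introduced $\alpha$ into their analysis, following its presentation in [5]. This is the simplest earlier analysis of the algorithm that we know. It has two steps:

1. An averaging lemma bounds the mean distance in an optimal set by the mean edge weight of a maximum-weight matching.
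2. A double count of triangle inequalities bounds the mean distance in the output from below by $\alpha/2$ times that mean edge weight. For odd $p$, the edges at the unmatched vertex are counted with a different multiplicity. This requires an additional inequality and a second calculation.

Our proof uses neither statement. The first is in fact false for some of the matchings to which our proof applies (Section 5.2).

### 2.2 Previous Work on Other Dispersion Algorithms

The closest argument to ours is the inductive analysis of the *greedy* matching algorithm in [6]; see also Zhang and Gionis [9]. From it we borrow the grouping of pairs: take the matching edges from heaviest to lightest, and join each one to the remaining vertices. That analysis needs each chosen edge to be a heaviest edge among all remaining vertices, which can fail in a maximum-weight matching. The new step here, inequality (2) in Section 8.1, removes this requirement.

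Pairing the output with an optimum by a bijection that fixes their common elements is standard in local search. Borodin, Jain, Lee and Ye [3] use it for dispersion.

Algorithms for Max Sum that add one vertex at a time were analysed for metrics in [7, 2, 3]. Abbasi Zadeh and Ghadiri [1] extended the analysis of [3] and obtained, in our notation, the factor $2/\alpha$ for $0<\alpha\le1$. These results do not concern the matching algorithm.

For Max Min, the algorithm and the packing argument are those of Ravi, Rosenkrantz and Tayi [7], adapted to general $\alpha$ in [8].

## 3 Facility Dispersion Problem

An instance $I$ consists of a finite set $V$, an integer $p$ with $2\le p\le|V|$, and a symmetric function $d$ on $V^2$ with $d(u,u)=0$ and $d(u,v)>0$ for $u\ne v$. We regard $d(u,v)$ as the weight of the edge $uv$ of the complete graph on $V$. A solution is a $p$-element subset of $V$. We write $OPT(I)$ for the largest objective value of a solution, and $A(I)$ for the value achieved by an algorithm $A$.

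### 3.1 Max Sum Dispersion Problem

The objective is
$$f_{SUM}(P)=\sum_{\{u,v\}\subseteq P}d(u,v).$$
Dividing it by $\binom p2$ gives the *Max Average* objective and changes no approximation ratio. An *$m$-matching* is a set of $m$ pairwise disjoint edges.

> **Algorithm HRT** [6]. Find a $\lfloor p/2\rfloor$-matching of maximum total weight. Return the ends of its edges, together with an arbitrary further vertex if $p$ is odd.

Call an $m$-matching *swap-optimal* if replacing one of its edges never gives a heavier $m$-matching. A maximum-weight $m$-matching is clearly swap-optimal.

### 3.2 Max Min Dispersion Problem

The objective is
$$f_{MIN}(P)=\min_{u,v\in P,\ u\ne v}d(u,v).$$

> **Algorithm GMM** [7]. Start with the two ends of a heaviest edge. Until $p$ vertices are chosen, add a vertex whose distance to the nearest chosen vertex is largest.

Both algorithms may break ties arbitrarily.

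## 4 Parameterised Triangle Inequality

**Definition 1** ([8]). *For $0<\alpha\le2$, the function $d$ satisfies $\alpha$-PTI if $d(u,v)+d(v,z)\ge\alpha\,d(u,z)$ whenever $u,v,z\in V$ are distinct.*

Under $\alpha$-PTI, the two shortest sides of a triangle sum to at least $\alpha$ times the longest side. Hence so do *any* two sides. That is, for distinct $a,b,v$,
$$d(a,v)+d(b,v)\ \ge\ \alpha\max\{d(a,b),\,d(a,v),\,d(b,v)\}.\tag{1}$$

## 5 Approximation Guarantees under α-PTI

This section states the results. The two theorems are proved in the Appendix, without appeal to any earlier result.

### 5.1 Guarantee for Max Sum Dispersion

**Theorem 1.** *Let $d$ satisfy $\alpha$-PTI with $0<\alpha<2$. Let $M$ be a swap-optimal $\lfloor p/2\rfloor$-matching, and let $P$ be a solution containing the ends of all its edges. Then every solution $P^*$ satisfies*
$$f_{SUM}(P^*)<\frac2\alpha\,f_{SUM}(P).$$
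*In particular, $OPT(I)/HRT(I)<2/\alpha$ for Max Sum and for Max Average Dispersion.*

The last assertion is Theorem 1 of [8].

### 5.2 The Greedy Matching

A *greedy matching* is built by choosing, $\lfloor p/2\rfloor$ times, a heaviest edge disjoint from those already chosen.

**Corollary 1.** *Under $\alpha$-PTI with $0<\alpha<2$, the ratio of HRT stays below $2/\alpha$ if a greedy matching is used in place of a maximum-weight one.*

*Proof.* An edge that can replace the $i$-th chosen edge is disjoint from the first $i-1$. It was therefore available at step $i$, and is no heavier than the edge chosen then. So the matching is swap-optimal and Theorem 1 applies. $\diamondsuit$

The averaging lemma of Section 2.1 fails for greedy matchings. Take $p=|V|=4$, give one edge weight $1$, and give the other five weight $t=2/\alpha>1$. Then $\alpha$-PTI holds. A greedy matching may have mean weight $(t+1)/2$, which is less than the mean distance $(5t+1)/6$.

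### 5.3 Guarantee for Max Min Dispersion

**Theorem 2** ([8]). *If $d$ satisfies $\alpha$-PTI with $0<\alpha\le2$, then $OPT(I)/GMM(I)\le2/\alpha$ for Max Min Dispersion.*

## 6 Application to Result Diversification

Given relevance scores $w(v)>0$ and a parameter $\lambda\ge0$, Gollapudi and Sharma [4] express result diversification as Max Sum Dispersion for
$$d_\lambda(u,v)=w(u)+w(v)+2\lambda d(u,v)\qquad(u\ne v),$$
and they run the greedy matching algorithm. As Sydow [8] observed, $d_\lambda$ inherits $\alpha$-PTI from $d$ when $0<\alpha\le1$, because
$$d_\lambda(u,v)+d_\lambda(v,z)\ge w(u)+w(z)+2\lambda\alpha\, d(u,z)\ge\alpha\, d_\lambda(u,z).$$
By Corollary 1, their algorithm has ratio below $2/\alpha$ in this range.

## 7 Conclusions and Future Work

For $0<\alpha<2$, the Max Sum guarantee follows from one edge exchange and one inequality about triangles. The maximum-weight and greedy matching algorithms, which have separate analyses in [6], thus share a single proof. It would be interesting to know whether the exchange also handles the selection of several disjoint $p$-element sets studied in [6].

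## 8 Appendix: Proofs

### 8.1 Proof of Theorem 1 from Section 5.1

Choose a bijection $u\mapsto u'$ from $P$ to $P^*$ that fixes each element of $P\cap P^*$. Thus either $u'=u$ or $u'\notin P$. List the vertices of $P$ edge by edge, from the heaviest edge of $M$ to the lightest, with any unmatched vertex last.

Let $ab\in M$, and let $L$ consist of $a$, $b$ and all later vertices. We claim that for distinct $u,v\in L$,
$$d(u',v')\le\max\{d(u,v),\,d(a,b)\}.\tag{2}$$
This is clear if $u'=u$ and $v'=v$. Otherwise $u'v'$ has at most one end in $P$, and any such end lies in $L$. Let $e$ be the edge of $M$ that $u'v'$ touches, or let $e=ab$ if it touches none. Replacing $e$ by $u'v'$ gives a matching, so $u'v'$ is no heavier than $e$. Since $e$ is $ab$ or a later edge, it is no heavier than $ab$. This proves (2).

By (2) and $\alpha<2$,
$$d(a',b')\le d(a,b)<\frac2\alpha\,d(a,b).\tag{3}$$
By (2) and (1), each vertex $v$ listed after both $a$ and $b$ satisfies
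$$d(a',v')+d(b',v')\le2\max\{d(a,b),d(a,v),d(b,v)\}\le\frac2\alpha\bigl(d(a,v)+d(b,v)\bigr).\tag{4}$$

Add (3) over all $ab\in M$, and (4) over all $ab\in M$ and all later $v$. Each pair in $P$ occurs exactly once on the right, namely with the edge $ab$ that contains its earlier vertex. Hence each pair in $P^*$ occurs exactly once on the left. Therefore $f_{SUM}(P^*)<\frac2\alpha f_{SUM}(P)$. $\diamondsuit$

### 8.2 Proof of Theorem 2 from Section 5.3

This is the packing argument of [7, 8]. Let $P^*$ be optimal, let $\ell=OPT(I)$, and put $r=\alpha\ell/2$, so that $0<r\le\ell$.

No vertex $x$ is at distance less than $r$ from two distinct points $u,v\in P^*$. Indeed, such an $x$ would differ from both, since $d(u,v)\ge\ell\ge r$. Then $\alpha$-PTI would give $\alpha\ell\le d(u,x)+d(x,v)<2r=\alpha\ell$.

Consequently, while fewer than $p$ vertices have been chosen, some point of $P^*$ is at distance at least $r$ from all of them. That point is still available, so the vertex that GMM adds is also at distance at least $r$ from all of them. The initial pair is at distance at least $\ell\ge r$. Hence $GMM(I)\ge r=\frac\alpha2\,OPT(I)$. $\diamondsuit$
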